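# Residual Fourier Auditor: Optimal Query Bounds for Estimating Distributional Properties of ML Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many black-box queries are needed to estimate the robustness, individual fairness and group fairness of a classifier on $n$ binary features, to accuracy $\epsilon$ with confidence $1-\delta$. Ajarra, Ghosh and Basu state the rate $\epsilon^{-1}\sqrt{\log(1/\delta)}$ for the first two properties, with a prefactor that can be exponential in $n$, and the rate $\epsilon^{-2}\log(1/\delta)$ for the third. The first statement fails for unrestricted models. We replace it by an optimal bound that covers all three properties. If the model is a weighted vote of parities with margin $1/W$ and $n\gtrsim\log(1/(\epsilon\delta))$, the query complexity under the worst input distribution is
$$\Theta\Big(\min\Big\{\tfrac{W}{\epsilon}\sqrt{n\log(1/\delta)},\ \tfrac1{\epsilon^2}\log(1/\delta)\Big\}\Big)$$
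for all $W$ above an absolute constant. Our auditor does not know $W$, tolerates margin violations at the optimal price, and is correct on every model. For uniform inputs we remove the dependence on $n$. Robustness at a fixed noise level and confidence then costs $O(W\epsilon^{-1}\log(1/\epsilon))$ queries.

## 1 Introduction

An outside auditor can rarely inspect a deployed Machine Learning (ML) model. It submits inputs and reads predictions, and from these it must report how often small perturbations change a decision and how differently two groups are treated. Predictions are the scarce resource. Independent sampling uses $O(\epsilon^{-2}\log(1/\delta))$ of them and takes no advantage of the structure that trained models often have.

**Example 1.** An insurer decides applications by a majority vote of decision trees with $s$ leaves in total. The auditor is told neither $s$ nor that the model is a forest. At fixed confidence, our results let it estimate each of the three properties from $O(s\sqrt n/\epsilon)$ predictions, for any population of applicants. If the insurer actually uses an unstructured model, the report is still correct and costs at most a constant times as much as independent sampling.

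**Related Work: ML Auditing.** The closest work is the Active Fourier Auditor (AFA) of Ajarra et al. (2024). Their Theorem 2 states that robustness and individual fairness can be audited with
$$O\Big(\frac{\mathtt{char}(L)\,(1-4\,\mathtt{char}(\bar L))}{\epsilon}\sqrt{\log\frac2\delta}\Big)\tag{1.1}$$
samples. Here $L$ indexes the large Fourier coefficients, $\bar L$ indexes the others, and for robustness $\mathtt{char}(L)=\sum_{S\in L}\rho^{|S|}$. For statistical parity they state an upper bound $O(\epsilon^{-2}\log(1/\delta))$ and a lower bound $\tilde\Omega(\delta/\epsilon^2)$.

Yan and Zhang (2022) audit statistical parity over a known class and prove a lower bound $\Omega(\min\{\mathrm{VC},\epsilon^{-2}\})$. Ajarra and Basu (2026a) obtain $\epsilon^{-2}$ rates under model updates. Ajarra and Basu (2026b) audit multi-group parity over a known class with $O((\mathrm{dim}+\log(1/\delta))/\epsilon)$ comparison queries, where $\mathrm{dim}$ is a combinatorial dimension, and with fewer when a star number is small.

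Outside auditing, Rubinfeld and Vasilyan (2019) estimate the noise sensitivity of monotone functions. Randomized nets and lattice rules beat the Monte Carlo rate for the *mean* of a function with summable spectrum (Pan and Owen, 2022; Chen et al., 2024).

These results leave two gaps. (1) **Restricted fast rates:** they concern linear functionals or known classes, except for (1.1), which is false as stated (Section 4). (2) **Unmatched lower bounds:** the auditing bounds do not fix the joint dependence on model complexity, dimension, accuracy and confidence. We therefore ask: *what is the true prefactor of $\epsilon^{-1}\sqrt{\log(1/\delta)}$, and can an auditor attain it with no knowledge of the model?*

**Contributions.** We answer with the Residual Fourier Auditor (RFA), which learns a rough predictor of the model and then samples only its residual.

- *Formalism.* We measure a model by its Fourier margin $1/W$ and by the mass $\eta$ of inputs that violate the margin. The parameter $W$ can always be taken at most the spectral norm, and it can be exponentially smaller.
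- *Algorithm.* RFA stops according to its own mistake count, so it needs neither $W$ nor $\eta$. For uniform inputs, a new estimator audits robustness while predicting the model only on a low-dimensional affine slice.
- *Upper bounds.* All three properties have the rate $\epsilon^{-1}\sqrt{\log(1/\delta)}$ with prefactor $W\sqrt n$, for every distribution and perturbation (Theorem 1). For uniform inputs, $n$ is replaced by a quantity depending only on the noise level, $\epsilon$ and $\delta$ (Theorem 2).
- *Lower bounds.* Theorem 1 is optimal up to a constant, jointly in $W,\eta,n,\epsilon,\delta$ (Theorem 3). The key step shows that a random sparse set has a large Fourier margin on the whole cube.

Several ingredients are borrowed. Subtracting a learned approximation before sampling is classical in numerical integration (Novak, 1988) and underlies prediction-powered inference (Angelopoulos et al., 2023; Sfyraki and Wang, 2026). Our learner combines Winnow (Littlestone, 1988) with the sampling argument of Bruck and Smolensky (1992) and Schapire et al. (1998). The slice combines Fourier hashing (Gopalan et al., 2011) with a Hamming-weight sketch in the style of Huang et al. (2006). Grønlund et al. (2019) prove lower bounds from labelings of large margin over a dictionary built for that purpose. Our dictionary is fixed, and we use classical Riesz products to obtain the margin.

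## 2 Background

**Notations.** Inputs lie in $\mathbb F_2^n$, and a model is a map $h:\mathbb F_2^n\to\{-1,1\}$. We identify subsets of $[n]$ with vectors. Throughout, $\epsilon,\delta\in(0,1/2]$ and
$$\lambda\triangleq\ln(6/\delta).$$
Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Properties of ML Models.** Let $\mathcal D$ be the input distribution and $\Gamma$ a random perturbation. **Robustness** and **individual fairness** both have the form
$$\mu(h)=\mathbb P_{x\sim\mathcal D,\,y\sim\Gamma(x)}[h(x)\ne h(y)].$$
The *flipping perturbation* $\Gamma_{\rho,l}$, for $\rho\in(-1,1)$ and $1\le l\le n$, picks $l$ coordinates uniformly and flips each independently with probability $(1-\rho)/2$. We write $y=x+z$. Up to the sign convention for $\rho$, Ajarra et al. use $l=n$ for robustness and general $l$ for individual fairness.

**Group fairness** for a sensitive coordinate $A$ is measured by the statistical parity
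$$\big|\mathbb P[h(x)=1\mid x_A=1]-\mathbb P[h(x)=1\mid x_A=0]\big|.$$

**Definition 1 (Pair property).** A pair property is $\mu(h)=\mathbb E_{(x,y)\sim Q}\,\psi(h(x),h(y))$, where $\psi$ takes values in $[-1,1]$. We write $\bar Q$ for the average of the two marginals of $Q$.

Robustness and individual fairness are pair properties. Statistical parity is the absolute value of one: take $\psi(a,b)=(a-b)/2$ and draw one point from each group.

As in Yan and Zhang (2022), unlabeled draws from $Q$ are free and only queries to $h$ are counted.

**Definition 2 (Cost).** An auditor has cost $q$ on $h$ if, with probability at least $1-\delta$, it makes at most $q$ queries and returns an estimate within $\epsilon$ of the property.

**A Primer on Fourier Analysis.** Let $\chi_S(x)=(-1)^{S\cdot x}$. Every real function on the cube expands as $f=\sum_S\hat f(S)\chi_S$ (O'Donnell, 2014). Its spectral norm is $\|\hat f\|_1=\sum_S|\hat f(S)|$. This norm is submultiplicative and does not increase under composition with an affine map. The symbols $\langle f,g\rangle$, $\|f\|_1$ and $\|f\|_2$ refer to the uniform probability measure.

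For $\Gamma_{\rho,l}$, put $Tf(x)=\mathbb E_zf(x+z)$. Then $T\chi_S=c(|S|)\chi_S$. Here $c(j)$ is the average, over $j$-sets $S$, of $\prod_{i\in S}a_i$, where $l$ of the $a_i$ equal $\rho$ and the rest equal $1$. We set $c(j)=0$ for $j>n$. Maclaurin's inequality gives $|c(j)|\le(1-(1-|\rho|)l/n)^j$. Hence
$$|c(j)|\le\frac\epsilon{16}\quad\text{for all } j>d\triangleq\Big\lceil\frac{n}{l(1-|\rho|)}\ln\frac{16}\epsilon\Big\rceil.\tag{2.1}$$
If $\mathcal D$ is uniform, so is $\bar Q$. Robustness and individual fairness then equal $\frac12(1-\langle h,Th\rangle)$, and statistical parity equals $|\hat h(\{A\})|$.

**Definition 3 (Fourier margin).** For $W\ge1$ and $\eta\in[0,1]$, we write $h\in\mathcal H(W,\eta)$ if some real function $p$, called a witness, satisfies
$$\|\hat p\|_1\le W\qquad\text{and}\qquad\mathbb P_{x\sim\bar Q}[h(x)p(x)<1]\le\eta .$$

**Example 2.** Every model lies in $\mathcal H(1,1)$ and in $\mathcal H(\|\hat h\|_1,0)$. Subcube indicators have spectral norm $1$. So a majority of an odd number of trees with $s$ leaves in total lies in $\mathcal H(s,0)$, and an $s$-term DNF lies in $\mathcal H(2s+1,0)$. A linear classifier with $\ell_1$-margin $\gamma$ outside a set of mass $\eta$ lies in $\mathcal H(1/\gamma,\eta)$. The majority of $k$ bits, for odd $k$, lies in $\mathcal H(k,0)$, although its spectral norm is $2^{\Theta(k)}$.

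## 3 Residual Fourier Auditor

RFA learns to predict a Boolean function $f$ on $\mathbb F_2^r$ under a distribution $\mathcal P$. In the *general version*, $(f,\mathcal P)=(h,\bar Q)$. In the *sliced version*, $f$ is a restriction of $h$ and $\mathcal P$ is uniform. For a Boolean predictor $g$, put $\mathrm{err}(g)=\mathbb P_{\mathcal P}[g\ne f]$.

### 3.1 The Cost of Prediction

An *expert* is a multiset of $K$ signed parities $\pm\chi_S$, with $1\le K\le6\cdot2^r$. It predicts the sign of their sum, with $\mathrm{sign}(0)=1$. Its initial weight is $2^{-K}\binom{2^{r+1}+K-1}{K}^{-1}$. The learner predicts the weighted majority of the experts. After a mistake at $u$, it multiplies the weight of each expert $\mathsf e$ by $1+\frac12f(u)\mathsf e(u)$.

Put $H_r(W)\triangleq W^2\ln(e+2^r/W^2)$, which is at most $2rW^2$.

**Proposition 1.** Let $W\ge1$ and $\|\hat p\|_1\le W$. On any sequence of points, $B$ of which satisfy $fp<1$, the learner makes at most $60H_r(W)+4B$ mistakes.

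The proof is in Appendix A.

### 3.2 Model Properties with a Predictor

For every predictor $g$ we construct an estimator $Y(g)$ that uses at most three queries and satisfies
$$|Y(g)-\mathbb EY(g)|\le8,\qquad\operatorname{Var}Y(g)\le16\,\mathrm{err}(g)+\epsilon.\tag{3.1}$$
The proofs are in Appendix B.

**a. Arbitrary distributions.** Draw $(x,y)\sim Q$ and set
$$Y(g)=\mu(g)+\psi(h(x),h(y))-\psi(g(x),g(y)).\tag{3.2}$$
Then $\mathbb EY(g)=\mu(h)$. The random part has absolute value at most $2$ and is nonzero with probability at most $2\,\mathrm{err}(g)$. So (3.1) holds.

**b. Robustness and individual fairness for uniform inputs.** We need a slice that remembers the degree of each low-degree parity. Put $\beta=\epsilon^2e^{-\lambda}/1024$.

**Proposition 2 (Degree sketch).** For some $s=O(d\ln(d/\beta))$, one can jointly sample $V\in\mathbb F_2^{n\times s}$ and $\phi:\mathbb F_2^s\to[-1,1]$ so that, for every $S$,
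$$\mathbb P\big[\phi(V^\top S)\ne c(|S|)\mathbf 1\{|S|\le d\}\big]\le\beta.$$

Let $b=\lceil\log_2(1/\beta)\rceil$ and $r=b+s$. Independently draw uniform $x_0\in\mathbb F_2^n$ and $U\in\mathbb F_2^{n\times b}$. For $u=(u_0,u_1)\in\mathbb F_2^b\times\mathbb F_2^s$, define
$$x(u)=x_0+Uu_0+Vu_1,\qquad f(u)=h(x(u)),\qquad\tau(u)=Th(x(u)).$$
Let $\Phi$ be the linear operator on functions of $u$ that multiplies the parity $\chi_{(S_0,S_1)}$ by $\phi(S_1)$. The auditor knows $\Phi$, and $\Phi$ is a contraction in $L_2$.

**Proposition 3 (Good slice).** Let $p$ be a witness for $h\in\mathcal H(W,\eta)$. With probability at least $1-e^{-\lambda}$,
$$|\langle f,\tau\rangle-\langle h,Th\rangle|\le\frac\epsilon{16},\qquad\|\Phi f-\tau\|_1\le\frac\epsilon4,\qquad\mathbb P_u[f(u)p(x(u))<1]\le\eta+\frac\epsilon{16}.$$

A perturbed point usually leaves the slice, where $g$ predicts nothing, so (3.2) is unavailable. However, $\tau$ can be reached in two ways. It is close to $\Phi f$, and one query $h(x(u)+z)$ is an unbiased sample of $\tau(u)$. We pair the first with the predictor and the second with the residual.

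Independently draw a uniform $u$, a noise vector $z$, and a point $v$ with probability proportional to $|\Phi g(v)|$. Set
$$Y(g)=\langle g,\Phi g\rangle+(f-g)(u)\,h(x(u)+z)+\|\Phi g\|_1\,\mathrm{sign}(\Phi g(v))\,(f-g)(v).\tag{3.3}$$
The last term is omitted if $\Phi g=0$.

**Proposition 4.** On a good slice, for every Boolean $g$, the estimator (3.3) satisfies (3.1) and $|\mathbb EY(g)-\langle h,Th\rangle|\le\epsilon/2$.

**c. Group fairness for uniform inputs.** Use the slice with $s=0$, and put $\sigma(u)=\chi_{\{A\}}(x(u))$. For a uniform $u$, set
$$Y(g)=\langle g,\sigma\rangle+(f-g)(u)\,\sigma(u).\tag{3.4}$$
Its mean is $\langle f,\sigma\rangle$ and its variance is at most $4\,\mathrm{err}(g)$. So (3.1) holds.

### 3.3 Algorithm: Residual Fourier Auditor (RFA)

> **Algorithm 1 (RFA).** Input: query access to $h$, the property, $\epsilon$ and $\delta$.
>
> 1. Set up $(f,\mathcal P)$, drawing the slice in the sliced version.
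> 2. For $t=1,2,\dots$, record the learner's predictor $g_t$, draw $u_t\sim\mathcal P$, query $f(u_t)$ and update. Let $M_t$ be the number of mistakes so far.
> 3. Stop at the first time $m$ with $\epsilon^2m^2\ge900\lambda(M_m+\lambda)$.
> 4. With fresh independent randomness, compute $\bar Y=\frac1m\sum_{t\le m}Y(g_t)$.
> 5. Return $|\bar Y|$ for statistical parity, $(1-\bar Y)/2$ when using (3.3), and $\bar Y$ otherwise.

**Algorithmic Insights.** RFA makes at most $4m$ queries. It stops as soon as sampling the residual costs no more than the learning already done. For $\eta=0$ and fixed $\delta$, the error guaranteed at that moment is only of order $\epsilon W\sqrt r$. A plug-in estimate from a reconstructed model would need error of order $\epsilon$.

## 4 Theoretical Analysis

**Upper Bounds on Query Complexity.** Both theorems hold for all $(W,\eta)$ at once, since RFA uses neither parameter.

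**Theorem 1 (Arbitrary distributions).** Consider any pair property or its absolute value. The general version of RFA has cost $O(\lambda/\epsilon^2)$ on every model. On every $h\in\mathcal H(W,\eta)$, it has cost
$$O\Big(\frac{W\sqrt{n\lambda}+\lambda}{\epsilon}+\frac{\eta\lambda}{\epsilon^2}\Big).$$
It accesses $Q$ only through $O(\lambda/\epsilon^2)$ unlabeled draws.

**Theorem 2 (Uniform inputs).** Let $\mathcal D$ be uniform. The sliced version of RFA has cost $O(\lambda/\epsilon^2)$ on every model. On every $h\in\mathcal H(W,\eta)$, its cost is:

(a) for robustness and individual fairness under $\Gamma_{\rho,l}$, with $d$ as in (2.1),
$$O\Big(\frac W\epsilon\sqrt{\lambda\,d\ln\frac d{\epsilon\delta}}+\frac{\eta\lambda}{\epsilon^2}\Big);$$

(b) for statistical parity, when $W\le1/\epsilon$,
$$O\Big(\frac W\epsilon\sqrt{\lambda\ln\frac1{W\epsilon\delta}}+\frac{\eta\lambda}{\epsilon^2}\Big).$$

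For fixed $\rho$ and $l/n$ we have $d=O(\ln(1/\epsilon))$, so neither bound depends on $n$. By comparison, for fixed $\rho\in(0,1)$ the prefactor in (1.1) has magnitude $\Theta((1+\rho)^n)$ even when $h$ reads a single feature.

**Lower Bounds.** The next result allows the auditor to know $\mathcal D$, $W$ and $\eta$, and to query adaptively anywhere in the cube.

**Theorem 3 (Lower bounds).** There are absolute constants $c_0,C>0$ with the following property. Let $\epsilon,\delta\le c_0$, $W\ge C$ and $\eta\in[0,1]$. Consider statistical parity, or robustness or individual fairness under a flipping perturbation with $\mathbb P[z=0]\le1/2$. Let $q$ be the least cost that an auditor achieves on all of $\mathcal H(W,\eta)$.

(a) If $n\ge C\ln\frac1{\epsilon\delta}$, there is a distribution $\mathcal D$ for which
$$q=\Omega\Big(\min\Big\{\frac{W\sqrt{n\lambda}}\epsilon+\frac{\eta\lambda}{\epsilon^2},\ \frac\lambda{\epsilon^2}\Big\}\Big).$$

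(b) Let $\mathcal D$ be uniform and $n\ge Cd\ln\frac1{\epsilon\delta}$, with $d=1$ for statistical parity. Then
$$q=\Omega\Big(\frac{\eta\lambda}{\epsilon^2}\Big)\ \text{ if }\eta\ge C\epsilon,\qquad q=\Omega\Big(\frac W\epsilon\sqrt{\lambda\ln\frac1{W\epsilon}}\Big)\ \text{ if }W\epsilon\le\delta.$$

Part (a) matches Theorem 1, because $\lambda\le n$ in its range. When $W\epsilon\le\delta$, part (b) matches Theorem 2(b), including the logarithm. If also $W\le\epsilon^{-0.99}$ and $\rho$ and $l/n$ are fixed, it matches Theorem 2(a) up to a factor $O(\sqrt{\ln(1/\epsilon)})$. Theorems 1–3 are proved in Appendix C.

**Rethinking the Rate $1/\epsilon$.**

**Corollary 4.** No auditor achieves (1.1) on all models.

*Proof.* Take uniform $\mathcal D$, $l=n$ and $\rho=1/n$. Then $\mathtt{char}(L)+\mathtt{char}(\bar L)=(1+1/n)^n\le e$, so (1.1) has magnitude $O(\sqrt\lambda/\epsilon)$. For large $n$, Theorem 3(b) with $\eta=1$ requires $\Omega(\lambda/\epsilon^2)$ queries. ∎

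The proof of (1.1) applies Hoeffding's inequality to $m_1m_2$ products $X_iX_j'$, which are not independent. The optimality of sampling for unrestricted functions is itself familiar; compare Rubinfeld and Vasilyan (2019, Appendix B).

**Remark.** The factor $(1-\rho)^{-1/2}$ in Theorem 2(a) is also needed. Chakrabarti and Regev (2012) prove that two parties holding $a,a'\in\mathbb F_2^n$ need $\Omega(n)$ bits of bounded-error communication to distinguish $|a+a'|\ge n/2+\sqrt n$ from $|a+a'|\le n/2-\sqrt n$. As in Blais et al. (2012), two bits simulate a query to $\chi_{a+a'}\in\mathcal H(1,0)$. For $\rho=1-1/n$, the robustness of this model differs by $\Omega(n^{-1/2})$ between the two cases. So for $\epsilon$ a small multiple of $n^{-1/2}$, auditing takes $\Omega(n)=\Omega((1-\rho)^{-1/2}/\epsilon)$ queries.

## 5 Conclusion and Future Work

The Fourier margin determines, up to constants, the distribution-free query complexity of auditing robustness, individual fairness and group fairness on the classes $\mathcal H(W,\eta)$. One auditor attains this complexity without knowing the class, and for uniform inputs its cost does not grow with the number of features.

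Three questions remain. For uniform inputs, our bounds on robustness and individual fairness differ by a factor $\sqrt{\ln(1/\epsilon)}$, and the margin term is not settled for $\delta<W\epsilon$. Our learner enumerates its experts, so the results concern queries and give no efficient running time. Finally, we do not address manipulation-proofness.

## Appendix A. The Cost of Prediction: Proof of Proposition 1

The function $f$ is its own witness, with $\|\hat f\|_1\le2^{r/2}$ and no violations, and $H_r$ is increasing. So we may assume $W\le2^{r/2}$. We may also assume $p\ne0$, since otherwise every point counts towards $B$.

**Step 1: The potential.** The total weight starts at most $1$. At a mistake we have $f(u)\sum_{\mathsf e}w(\mathsf e)\mathsf e(u)\le0$, so the update does not increase it. Let $K=\lceil6W^2\rceil\le7W^2$. Every expert $\mathsf e$ of size $K$ therefore satisfies
$$\sum_{\text{mistakes }u}\ln\big(1+\tfrac12f(u)\mathsf e(u)\big)\le K\ln\big(2e(1+2^{r+1}/K)\big)\le20H_r(W).\tag{A.1}$$

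**Step 2: A random expert.** Draw $K$ signed parities independently, choosing $\mathrm{sign}(\hat p(S))\chi_S$ with probability $|\hat p(S)|/\|\hat p\|_1$. If $f(u)p(u)\ge1$, each of them has correlation at least $1/W$ with $f(u)$. By Hoeffding's inequality, the resulting expert errs at $u$ with probability at most $e^{-K/(2W^2)}<0.05$. The corresponding term of (A.1) then has expectation at least $0.95\ln\frac32-0.05\ln2>\frac13$. Every other term is at least $-\ln2$.

If the learner makes $M$ mistakes, averaging (A.1) gives $M/3-(\frac13+\ln2)B\le20H_r(W)$. Hence $M\le60H_r(W)+4B$. ∎

## Appendix B. Model Properties on a Slice: Proofs of Section 3.2

### B.1 Proof of Proposition 2

Let $R=\lceil16d^2/\beta\rceil$ and $s=\lceil d\log_2(R+1)+\log_2(2/\beta)\rceil$. Hash the coordinates independently and uniformly into $R$ buckets. Let $\Pi S\in\mathbb F_2^R$ list the parities of the numbers of elements of $S$ in the buckets. Draw a uniform $G\in\mathbb F_2^{s\times R}$ and put $V^\top=G\Pi$. Set $\phi(w)=c(|v|)$ if there is exactly one $v$ with $|v|\le d$ and $Gv=w$. Otherwise set $\phi(w)=0$.

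**Step 1: Hashing.** If $|S|\le d$, then $|\Pi S|=|S|$ except with probability $d^2/R\le\beta/2$.

If $|S|>d$, reveal the buckets of all but $d+1$ elements of $S$, and let $v_0$ be their parity vector. If $|v_0|\ge2d+2$, then $|\Pi S|>d$. Otherwise, except with probability $(d+1)(3d+1)/R\le\beta/2$, the remaining elements fall in distinct buckets outside the support of $v_0$. Again $|\Pi S|>d$.

**Step 2: Decoding.** There are at most $(R+1)^d$ vectors of weight at most $d$. Except with probability $(R+1)^d2^{-s}\le\beta/2$, none of them other than $\Pi S$ has image $G\Pi S$. Outside the two exceptional events, $\phi(V^\top S)$ has the required value. ∎

### B.2 Proof of Proposition 3

**Step 1: Slice averages.** Given $V$, each $x(u)$ is uniform, and $x(u),x(u')$ are independent whenever $u_0\ne u_0'$. So for a fixed $F$ with $\|F\|_2\le1$, the average $\mathbb E_uF(x(u))$ has mean $\mathbb EF$ and variance at most $2^{-b}\le\beta$. By Chebyshev's inequality,
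$$\mathbb P\big[|\mathbb E_uF(x(u))-\mathbb EF|>\epsilon/16\big]\le e^{-\lambda}/4.\tag{B.1}$$
Split $Th=h_{\rm lo}+h_{\rm hi}$ into degrees at most $d$ and above $d$. By (2.1), $\|h_{\rm hi}\|_2\le\epsilon/16$. Apply (B.1) to $h\cdot Th$, to $\mathbf 1\{hp<1\}$ and to $|h_{\rm hi}|$. This gives the first and third claims, together with $\|h_{\rm hi}\circ x\|_1\le\epsilon/8$.

**Step 2: The operator.** We have $\chi_S(x(u))=\chi_S(x_0)\chi_{(U^\top S,V^\top S)}(u)$. By linearity,
$$\Delta(u)\triangleq\Phi f(u)-h_{\rm lo}(x(u))=\sum_S\big(\phi(V^\top S)-c(|S|)\mathbf 1\{|S|\le d\}\big)\hat h(S)\chi_S(x(u)).$$
Average $\Delta(u)^2$ first over $x_0$, using Parseval's identity, and then over the sketch. Proposition 2 gives $\mathbb E\|\Delta\|_2^2\le4\beta$. By Markov's inequality, $\|\Delta\|_2\le\epsilon/8$ except with probability $e^{-\lambda}/4$. Since $\Phi f-\tau=\Delta-h_{\rm hi}\circ x$, the second claim follows. The four failure probabilities sum to $e^{-\lambda}$. ∎

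### B.3 Proof of Proposition 4

**Step 1: Bias.** The operator $\Phi$ is self-adjoint, so
$$\mathbb EY(g)=\langle g,\Phi g\rangle+\langle f-g,\tau\rangle+\langle\Phi g,f-g\rangle=\langle f,\tau\rangle+\langle g,\Phi f-\tau\rangle.$$
This is within $\epsilon/16+\epsilon/4$ of $\langle h,Th\rangle$.

**Step 2: Range and variance.** We have $\|\Phi g\|_1\le\|\Phi g\|_2\le1$. So both random terms of (3.3) have absolute value at most $2$, which gives the range bound.

The first random term has second moment $\|f-g\|_2^2=4\,\mathrm{err}(g)$. The second has second moment at most $\langle|\Phi g|,(f-g)^2\rangle$. Now $|\Phi g|\le1+|\Phi f-\tau|+|\Phi(f-g)|$ and $(f-g)^2=2|f-g|\le4$. Hence this moment is at most
$$4\,\mathrm{err}(g)+4\|\Phi f-\tau\|_1+2\|\Phi(f-g)\|_2\|f-g\|_2\le12\,\mathrm{err}(g)+\epsilon.$$
The two terms are independent, so (3.1) follows. ∎

## Appendix C. Theoretical Analysis: Proofs of Section 4

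### C.1 Upper Bounds on the Query Complexity of RFA

**Lemma 1.** Algorithm 1 has the following properties.

1. Always $m\le\lceil1800\lambda/\epsilon^2\rceil$.
2. Suppose $\|\hat p\|_1\le W$ and $\mathbb P_{\mathcal P}[fp<1]\le\eta'$. Then, except with probability $e^{-\lambda}$,
$$m=O\big(\epsilon^{-1}\sqrt{\lambda(H_r(W)+\lambda)}+\eta'\lambda/\epsilon^2\big).$$
3. Suppose (3.1) holds. Then, except with probability $3e^{-\lambda}$, $\bar Y$ is within $\epsilon/2$ of its mean conditional on lines 1–3.

*Proof.* **Step 1: Stopping time.** Claim 1 follows from $M_t+\lambda\le2t$ for $t\ge\lambda$.

For claim 2, imagine that line 2 runs forever, and fix $t$. The number $B_t$ of margin violations among $u_1,\dots,u_t$ satisfies $\mathbb Ee^{B_t}\le e^{2\eta't}$. So $B_t\le2\eta't+\lambda$ except with probability $e^{-\lambda}$. Proposition 1 then gives $M_t+\lambda\le60H_r(W)+8\eta't+5\lambda$. The stopping condition thus holds at the least integer $t$ with
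$$t\ge14400\,\eta'\lambda/\epsilon^2\qquad\text{and}\qquad\epsilon^2t^2\ge1800\lambda(60H_r(W)+5\lambda).$$

**Step 2: Mistakes control errors.** Let $e_t=\mathrm{err}(g_t)$, the conditional probability of a mistake in round $t$. Since $1-(1-1/e)e_t\le\exp(-e_t/2)$, the process $\exp(\frac12\sum_{i\le t}e_i-M_t)$ is a supermartingale. The stopping time $m$ is bounded. By optional stopping and Markov's inequality, except with probability $e^{-\lambda}$,
$$\sum_{t\le m}e_t\le2(M_m+\lambda)\le\frac{2\epsilon^2m^2}{900\lambda}.$$

**Step 3: Concentration.** Condition on such an outcome of lines 1–3. The $Y(g_t)$ are independent, and the stopping rule gives $m\epsilon\ge30\lambda$. By Bernstein's inequality, a deviation above $\epsilon/2$ has probability at most
$$2\exp\Big(-\frac{m^2\epsilon^2/8}{16\sum_te_t+m\epsilon+\frac43m\epsilon}\Big)\le2\exp\Big(-\frac{\lambda/8}{\frac{32}{900}+\frac7{90}}\Big)\le2e^{-\lambda}.\qquad∎$$

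**Proof of Theorem 1.** Apply Lemma 1 to the unbiased estimator (3.2), with $r=n$, $\eta'=\eta$ and $H_n(W)\le2nW^2$.

The term $\frac1m\sum_t\mu(g_t)$ in $\bar Y$ requires no queries. Estimate it by averaging $\psi(g_t(x),g_t(y))$ over $\lceil8\lambda/\epsilon^2\rceil$ independent draws of a uniform $t\le m$ and $(x,y)\sim Q$. By Hoeffding's inequality, this adds error at most $\epsilon/2$ except with probability $2e^{-\lambda}$. The total failure probability is at most $6e^{-\lambda}=\delta$. ∎

**Proof of Theorem 2.** The function $p\circ x$ has spectral norm at most $W$.

For (a), condition on a good slice. Apply Proposition 4 and Lemma 1 with $\eta'=\eta+\epsilon/16$ and $r=O(d\ln\frac d{\epsilon\delta})$. Then $|\bar Y-\langle h,Th\rangle|\le\epsilon$. The cost bound follows from $H_r(W)\le2rW^2$ and $\lambda=O(r)$.

For (b), apply (B.1) to $h\chi_{\{A\}}$ and to $\mathbf 1\{hp<1\}$. The estimator (3.4) then has bias at most $\epsilon/16$, and Lemma 1 applies with the same $\eta'$. Here $2^r\le2/\beta$, so $H_r(W)+\lambda=O(W^2\ln\frac1{W\epsilon\delta})$.

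In both cases the total failure probability is at most $5e^{-\lambda}<\delta$. ∎

### C.2 Random Sparse Sets Have a Large Margin

The Cauchy–Schwarz inequality gives every set of $k$ points a witness of norm $O(\sqrt k)$. For random sets, the next lemma saves a factor of order $\sqrt{\ln(2^r/k)}$. This saving produces the factors $\sqrt n$ and $\sqrt{\ln(1/(W\epsilon))}$ in Theorem 3.

**Lemma 2.** Let $0<\theta\le1/4$, $t\ge1$, $k\le t/\theta^2$ and $N=2^r\ge e^{10t}/\theta^2$. Let $a_1,\dots,a_k$ be independent uniform points of $\mathbb F_2^r$, and let $P$ be the set they form. With probability at least $1-4e^{-t}$, there is a function $p$ with
$$\|\hat p\|_1\le64/\theta+5,\qquad p\ge1\text{ on }P,\qquad p\le-1\text{ off }P.$$

*Proof.* For $I\subseteq[k]$, put $a_I=\sum_{i\in I}a_i$. Define
$$R(S)=\prod_{i\le k}(1+\theta\chi_S(a_i))=\sum_I\theta^{|I|}\chi_S(a_I)\ge0,$$
$$G=\frac1N\sum_{S\ne0}R(S)\chi_S=\sum_I\theta^{|I|}\Big(\mathbf 1_{a_I}-\frac1N\Big).$$
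Let $j=\lceil t/\ln(1/\theta)\rceil$, so that $\theta^j\le e^{-t}$. Let $R_>(S)$ be the part of the sum $R(S)$ with $|I|>j$. Then $G=\mathbf 1_0+F-\kappa+E$, where
$$F=\sum_{1\le|I|\le j}\theta^{|I|}\mathbf 1_{a_I},\qquad\kappa=\frac1N\sum_{|I|\le j}\theta^{|I|},\qquad E=\frac1N\sum_{S\ne0}R_>(S)\chi_S.$$
We repeatedly use $(1+\theta^2)^k\le e^t$.

**Step 1: The norm of $G$.** Two distinct nonzero vectors over $\mathbb F_2$ are linearly independent. So the variables $R(S)$, $S\ne0$, are pairwise independent. Each has mean $1$ and second moment $(1+\theta^2)^k$. By Chebyshev's inequality, $\|\hat G\|_1=\frac1N\sum_{S\ne0}R(S)\le2$ except with probability $e^t/N\le e^{-t}$.

**Step 2: Short sums.** Always $F\ge\theta$ on $P$. We show that, except with probability $e^{-t}$, we have $\kappa\le1$ and $F\le\theta^2$ off $P$.

If $j=1$, then $F=0$ off $P$ and $\kappa\le(1+t/\theta)/N\le1$.

If $j\ge2$, then $j\le2t/\ln(1/\theta)$. The number of sets $I$ with $|I|\le2j$ is at most $\theta^{-4j}(1+\theta^2)^k\le e^{9t}$, which gives $\kappa\le1$. Except with probability $e^{9t}/N\le e^{-t}$, no nonempty such set has $a_I=0$. The points $a_I$ with $|I|\le j$ are then distinct, so $F\le\theta^2$ off $P$.

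**Step 3: Long sums.** By orthogonality,
$$\sum_xE(x)^4=N^{-3}\sum_{\substack{S_1+S_2+S_3+S_4=0\\S_1,\dots,S_4\ne0}}\ \prod_{\nu=1}^4R_>(S_\nu).$$
Each monomial in the expanded product has expectation
$$\mathbb E\prod_\nu\chi_{S_\nu}(a_{I_\nu})=\prod_{i\le k}\mathbf 1\Big\{\sum_{\nu:\,i\in I_\nu}S_\nu=0\Big\}.\tag{C.1}$$

Suppose the four vectors are distinct. Then no nonempty proper subfamily sums to zero, so (C.1) vanishes unless $I_1=I_2=I_3=I_4$. There are at most $N^3$ such quadruples, and each has expectation
$$\sum_{|I|>j}\theta^{4|I|}\le\theta^{2j+2}(1+\theta^2)^k\le\theta^2e^{-t}.$$

Otherwise the vectors form two equal pairs, and there are at most $3N^2$ such quadruples. Since (C.1) is nonnegative, replacing $R_>$ by $R$ can only increase the expectation. By Hölder's inequality, it is then at most $\mathbb ER(S_1)^4=(1+6\theta^2+\theta^4)^k\le e^{7t}$.

Hence $\mathbb E\sum_xE(x)^4\le\theta^2e^{-t}+3e^{7t}/N\le2\theta^2e^{-t}$. By Markov's inequality, $\sum_xE(x)^4\le\theta^2$ except with probability $2e^{-t}$.

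**Step 4: Removing large errors.** Let $E'=E\cdot\mathbf 1\{|E|>\theta/4\}$. By Cauchy–Schwarz and Parseval,
$$\|\widehat{E'}\|_1^2\le\sum_xE'(x)^2\le\frac{16}{\theta^2}\sum_xE(x)^4\le16.$$
Put $G'=G-\mathbf 1_0+\kappa-E'=F+(E-E')$. Its spectral norm is at most $2+1+1+4=8$. It is at least $3\theta/4$ on $P$, and at most $\theta^2+\theta/4\le\theta/2$ off $P$. Take $p=8G'/\theta-5$. ∎

### C.3 Lower Bounds: Proof of Theorem 3

We first use a density $\alpha\in[20\epsilon,1/8]$ and a level $\lambda'\in[10,\lambda]$, both chosen in Step 2. Let $N$ be the power of two in $[6\alpha\lambda'/\epsilon^2,\,12\alpha\lambda'/\epsilon^2)$. Put $\alpha_0=\alpha$ and $\alpha_1=\alpha+20\epsilon\le2\alpha$.

Under hypothesis $i\in\{0,1\}$, draw $N$ independent Bernoulli$(\alpha_i)$ bits $\xi$, with average $\bar\xi$. By the Chernoff bound, $|\bar\xi-\alpha_i|\le\epsilon$ except with probability $2e^{-\lambda'}$.

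**Step 1: Construction of adversarial models.** We build $h$ from $\xi$ so that each query reveals at most one bit, and so that the audited value $\mu$ satisfies
$$|\mu-\Lambda(\bar\xi)|\le\epsilon.\tag{C.2}$$
Here $\Lambda$ is a known function that is $2$-Lipschitz on $[0,1]$ and has slope at least $1/2$ on $[0,1/4]$.

*Part (a), robustness and individual fairness.* Draw $b_1,\dots,b_N$ independently and uniformly from $\mathbb F_2^n$, and let $\mathcal D$ be uniform on them. Set $h=1$ exactly on $\{b_j:\xi_j=1\}$. Let $\omega$ be the probability that a perturbed support point lands on a different support point. Then $\mathbb E\omega\le N2^{-n}$.

We have $N\le2\lambda/\epsilon^2$ and $n\ge C\ln\frac1{\epsilon\delta}$. So the points are distinct and $\omega\le\epsilon$, except with probability $2e^{-\lambda'}$. Then (C.2) holds with $\Lambda(a)=\mathbb P[z\ne0]\,a$.

*Part (a), statistical parity.* Draw the $b_j$ from the half-cube $\{x_A=1\}$ and define $h$ in the same way. Let $\mathcal D$ put half its mass uniformly on the $b_j$ and half on the origin. The points are distinct except with probability $e^{-\lambda'}$, and then $\mu=\bar\xi$.

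*Part (b), robustness and individual fairness.* Index the bits by $\mathbb F_2^r$, where $2^r=N$. Let $Jx$ list the parities of $r$ disjoint blocks of $d+1$ coordinates. These blocks fit by the assumption on $n$. Set $h(x)=2\xi_{Jx}-1$. Every nonconstant parity in $h$ has degree above $d$. By (2.1), (C.2) holds with $\Lambda(a)=2a(1-a)$.

*Part (b), statistical parity.* Let $Jx$ list $r$ coordinates other than $A$. Set $h(x)=1$ exactly when $x_A=1$ and $\xi_{Jx}=1$. Then $\mu=\bar\xi$.

**Step 2: Membership in $\mathcal H(W,\eta)$.** We use two choices of parameters.

*Choice I, for $\eta\ge60\epsilon$.* Take $\lambda'=\lambda$ and $\alpha=\min\{1/8,\eta/3\}$. Outside the exceptional events above, each construction has $\bar Q(h=1)\le\bar\xi+\epsilon\le3\alpha\le\eta$. So the constant $-1$ is a witness.

*Choice II.* In part (a) we may assume $W\le1/\epsilon$, since the classes increase with $W$ and the claimed bound is already $\lambda/\epsilon^2$ at $W=1/\epsilon$. Put $t=(n-1)/20$ in part (a) and $t=\frac1{10}\ln\frac1{W\epsilon}$ in part (b). Take
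$$\theta=\frac{66}W,\qquad\lambda'=\min\{\lambda,t\},\qquad\alpha=\min\Big\{\frac18,\ \frac\epsilon{9\theta}\sqrt{\frac t{\lambda'}}\Big\}.$$
For large $C$ and small $c_0$, we have $\theta\le1/4$, $\alpha\ge20\epsilon$ and $\lambda'\ge10$. Also $6\alpha N\le72\alpha^2\lambda'/\epsilon^2\le t/\theta^2$.

In part (a), condition on $\xi$. The positive set consists of $\bar\xi N\le3\alpha N$ independent uniform points in a cube of dimension at least $n-1$. Moreover $2^{n-1}\ge e^{10t}/\theta^2$, because $W\le1/\epsilon$ and $n\ge C\ln(1/\epsilon)$. So Lemma 2 applies.

In part (b), generate the support of $\xi$ by drawing a Poisson number of independent uniform points, with mean $-N\ln(1-\alpha_i)\le3\alpha N$. This gives exactly the required law. The number of points exceeds $6\alpha N$ with probability at most $e^{-\alpha N}\le e^{-\lambda'}$. Since $\alpha\ge\epsilon/(9\theta)$, we have $N\theta^2\ge1/(W\epsilon)=e^{10t}$. So Lemma 2 applies, and we compose its witness with $J$.

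For statistical parity, replace the witness $p$ by $(p+1)\mathbf 1\{x_A=1\}-1$. In every case the norm is at most $64/\theta+7\le W$, and the margin holds on the whole cube.

**Step 3: From estimation to testing.** Under each hypothesis, the exceptional events have total probability at most $8e^{-\lambda'}$. In part (a), fix points $b_j$ for which the two conditional exceptional probabilities sum to at most $16e^{-\lambda'}<1$. These points are distinct. This fixes $\mathcal D$ independently of the auditor.

Run an auditor of cost $q$, stopping it after $q$ queries. If it succeeds and no exceptional event occurs, its output is within $4\epsilon$ of $\Lambda(\alpha_i)$. Since $\Lambda(\alpha_1)-\Lambda(\alpha_0)\ge10\epsilon$, thresholding gives a test whose two error probabilities sum to at most $16e^{-\lambda'}+2\delta\le28e^{-\lambda'}$.

By the inequality of Bretagnolle and Huber (1979), this sum is at least $\frac12e^{-\mathrm{KL}}$, where $\mathrm{KL}$ is the divergence between the two laws of the transcript. Each query reveals at most one new bit, so the chain rule gives
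$$\frac{\lambda'}2\le\lambda'-\ln56\le\mathrm{KL}\le q\,\frac{(20\epsilon)^2}{\alpha(1-\alpha)}.$$
Hence $q\ge\alpha\lambda'/(1600\epsilon^2)$.

**Step 4: Conclusion.** Choice I gives $q=\Omega(\eta\lambda/\epsilon^2)$. Choice II gives
$$q=\Omega\big(\min\{\lambda'/\epsilon^2,\ W\sqrt{t\lambda'}/\epsilon\}\big).$$

In part (a), $\lambda'=\lambda$ and $t=\Omega(n)$. If $\eta<60\epsilon$, the term $\eta\lambda/\epsilon^2$ is $O(W\sqrt{n\lambda}/\epsilon)$, and Choice II suffices. Otherwise, take whichever choice gives the larger bound.

In part (b), $W\epsilon\le\delta$ gives $\lambda'=\Omega(\lambda)$. Also $W\epsilon\sqrt t\le1$, so the second term of the minimum is the smaller one. This proves both bounds. ∎
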